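# Termination of Query Rewriting without Subsumption for Ontological Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm XRewrite of Gottlob, Orsi and Pieris compiles a conjunctive query and a set of tuple-generating dependencies (TGDs) in normal form into a union of conjunctive queries. It discards a query only if it has already seen it up to variable renaming. We ask for which sets of TGDs it terminates on every query. We show that it does so if and only if it terminates on a single *critical query*, which depends only on the schema. For each fixed set with this property, every answer has a chase derivation whose length is linear in the query. The property is recursively enumerable but undecidable, already for arity three. Contrary to the termination theorem stated for the algorithm, it fails for some sticky sets. Deciding it is PSPACE-complete both for sticky sets and for full TGDs, with constants allowed, and takes polynomial time for these classes when the arity is bounded.

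## 1. Introduction

### 1.1 Ontological Query Rewriting

In an ontological database, a conjunctive query (CQ) $q$ is answered over a database $D$ together with a set $\Sigma$ of TGDs. A relational engine can do this once $q$ and $\Sigma$ have been compiled into a *perfect rewriting*, that is, a query which returns the same answers when evaluated on $D$ alone. The set $\Sigma$ is *first-order rewritable* if every CQ has a perfect rewriting that is a finite union of CQs.

XRewrite [11] computes rewritings by resolving atoms of the query against heads of TGDs. It is sound and complete for arbitrary TGDs. Its stopping test is weak: a query is dropped only if it is a renaming of an earlier one. One could also drop queries that are subsumed by others. However, it is reported in [11] that doing so during the search is expensive and may compromise completeness.

### 1.2 Aims and Objectives

An ontology is usually fixed before the queries are known. Its designer therefore faces the following question:

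> *Given $\Sigma$, does XRewrite terminate on every CQ?*

The corresponding question for forward chaining, whether the chase terminates on every database, has a large literature. To the best of our knowledge, the backward question has not been studied. Our aim is to characterize the sets for which the answer is positive, to find out what such an answer guarantees, and to determine when it can be decided.

### 1.3 The Existing Approach

Termination has so far been argued one syntactic class at a time. For linear TGDs, no step enlarges the query. For sticky sets, termination is deduced in [11, Section 4.3] from the fact that each variable introduced by the rewriting occurs only once. That fact is true, but it does not imply termination.

**Example 1.1.** Consider the TGDs

$$
\begin{aligned}
\sigma_1 &: \mathit{endorses}(Y,X) \to \mathit{endorsed}(X),\\
\sigma_2 &: \mathit{member}(X), \mathit{endorsed}(X) \to \mathit{fellow}(X),\\
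\sigma_3 &: \mathit{fellow}(X) \to \mathit{member}(X).
\end{aligned}
$$

The only marked variable is $Y$, so the set is sticky (see Section 3). It is also multi-linear, another class for which termination is claimed in [11]. Start from $p(A)\leftarrow \mathit{member}(A)$ and apply $\sigma_3,\sigma_2,\sigma_1$ repeatedly. For every $n$, XRewrite generates

$$
p(A)\leftarrow \mathit{member}(A), \mathit{endorses}(Y_1,A),\dots,\mathit{endorses}(Y_n,A).
$$

No two of these queries are renamings of each other, so the algorithm does not stop. ∎

What the argument of [11] does establish is that the number of join variables stays bounded. We call this property *join-boundedness* and study it alongside termination. It implies first-order rewritability, so the example does not affect the rewritability of sticky sets.

### 1.4 Summary of Contributions

As in [11], TGDs are in normal form and may contain constants.

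1. XRewrite terminates on all CQs if and only if it terminates on the *critical query*. This is the Boolean CQ that has one atom per predicate, no constants, and no repeated variables. The same holds for join-boundedness (Theorem 4.6).

2. If XRewrite terminates on all CQs, then every answer to a CQ with $n$ atoms is derived by $O(n)$ chase steps, with a constant that depends only on $\Sigma$ (Theorem 5.2). Query answering under each fixed such set is therefore in NP.

3. Termination on all CQs is complete for the recursively enumerable sets, and join-boundedness on all CQs is undecidable. Both results hold for constant-free TGDs of arity at most three (Theorem 6.2).

4. Termination on all CQs is PSPACE-complete for sticky sets and for full TGDs. For these classes it is in PTIME when the arity is bounded (Theorem 7.4). By contrast, first-order rewritability of full TGDs is undecidable [1, 9].

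**Roadmap.** Section 2 reviews earlier work, and Section 3 fixes the notation. Sections 4 to 7 prove the four results in the order listed. Section 8 lists open problems.

## 2. Related Work on Termination

König et al. [18] give a rewriting algorithm that prunes by subsumption and stops whenever a finite rewriting exists. Its termination on all queries is first-order rewritability itself, which is undecidable [2]. Our resolution steps are the piece-based steps of [2, 18], specialized to TGDs in normal form.

The closest reduction from all queries to finitely many is due to Bourhis et al. [4]. They show that rewritability of atomic queries implies rewritability of all CQs when the oblivious chase always terminates, and that the implication fails in general. Our reduction makes no assumption on the chase.

The critical query is a backward counterpart of Marnette's critical instance [19], which decides whether the oblivious or semi-oblivious chase terminates on all databases. That problem is undecidable [10]. It is decidable for guarded TGDs [5] and for sticky sets [6].

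Short chase derivations were obtained for inclusion dependencies by Johnson and Klug [16]. Gottlob and Schwentick [12] isolate the *polynomial witness property*, state it for linear and sticky sets over a fixed schema, and derive small Datalog rewritings from it. First-order rewritability alone does not give this property. Ostropolski-Nalewaja et al. [20] exhibit fixed rewritable sets whose rewritings need exponentially large CQs, and they note that linear size suffices for several known classes. Theorem 5.2 derives linear witnesses from termination alone.

Two of our techniques have precedents outside ontological querying. Lifting a derivation to a more general starting point is classical in resolution and narrowing [15]. In term rewriting, the finite variant property can similarly be tested on the terms $f(X_1,\dots,X_k)$ [3, 8]. Mortality of Turing machines has been used to prove undecidability both in that setting [3] and for Datalog boundedness [13].

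## 3. Definitions and Background

### 3.1 Technical Definitions

**Queries.** We fix a finite schema $\mathcal R$ whose arities are at most $k\ge 1$. Terms are constants, nulls and variables. Substitutions and homomorphisms fix constants. The body of a CQ $q$ is a finite *set* of atoms, and $|q|$ is its cardinality. A Boolean CQ is identified with its body. A variable is *shared* in $q$ if it occurs more than once, counting the head.

A most general unifier (MGU) is assumed to involve only the variables of the atoms being unified. Since there are no function symbols, it identifies two terms only if they are connected by a chain of the equations being solved.

**TGDs.** A TGD $\sigma$ in *normal form* has a nonempty body and one head atom. The head has at most one existentially quantified variable, which occurs once, at position $\pi_\exists(\sigma)$. All other head variables occur in the body. A TGD without an existential variable is *full*. Throughout, $\Sigma$ is a finite set of such TGDs over $\mathcal R$, and $d$ is the number of constants in $\Sigma$. The variables of a TGD are renamed to fresh ones at each use.

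**Stickiness** [7]**.** Marked variables are defined inductively. A body variable $V$ of $\sigma$ is *marked* if it does not occur in $\mathit{head}(\sigma)$. It is also marked if some body atom of $\Sigma$ has marked variables at all the positions where $V$ occurs in $\mathit{head}(\sigma)$. The set $\Sigma$ is *sticky* if no marked variable occurs twice in a body.

**The chase.** A chase step maps the body of a TGD into the current instance and adds the image of the head, with a fresh null for the existential variable. A tuple $\mathbf t$ of constants is in $\mathit{ans}(q,D,\Sigma)$ if and only if some finite sequence of chase steps leads from $D$ to an instance $J$ with $\mathbf t\in q(J)$. We call such a sequence a *witness* for $\mathbf t$.

### 3.2 The Algorithm XRewrite

The algorithm applies two kinds of steps to a CQ $q$, a TGD $\sigma\in\Sigma$ and a nonempty set $S\subseteq \mathit{body}(q)$.

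- **Rewriting.** Suppose that $S\cup\{\mathit{head}(\sigma)\}$ unifies, and that no atom of $S$ has a constant or a shared variable at $\pi_\exists(\sigma)$. Replace $S$ by $\mathit{body}(\sigma)$ and apply the MGU.
- **Factorization.** Suppose that $|S|\ge2$, that $S$ unifies, and that $\sigma$ is not full. Suppose also that some variable occurs in every atom of $S$, only at $\pi_\exists(\sigma)$, and in no other body atom. Apply the MGU of $S$ to $q$.

The queries obtainable from $q$ by these steps are said to be *generated* from $q$. XRewrite explores them breadth-first and keeps at most two copies of each, up to renaming. Its output consists of $q$ and the results of the rewriting steps. This union, finite or not, is a perfect rewriting [11, Section 4.5].

Generated queries use only the constants of $q$ and $\Sigma$. Hence XRewrite terminates on $q$ if and only if the generated queries have a bounded number of atoms. We say that it is *join-bounded* on $q$ if they have a bounded number of shared variables.

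## 4. The Critical Query

### 4.1 An Informal Description

Constants, joins and distinguished variables can only prevent a step. An atom with distinct variables, standing alone, can therefore imitate whatever happens to an atom with the same predicate inside a larger query. This remains true when the atom is unified with others, because its own variables stand in for the terms that the others supply. We run one such imitation for each atom of the input. Together, the imitations cover the current query.

**Definition 4.1.** The *generic atom* of a predicate $r$ is $r(X_1,\dots,X_m)$ with distinct variables. The *critical query* $q_{\mathcal R}$ is the Boolean CQ that consists of variable-disjoint generic atoms, one for each $r\in\mathcal R$.

The critical query does not decide first-order rewritability. Under the transitivity rule for a predicate $e$, the Boolean query $e(X,Y)$ is its own perfect rewriting, although the rule is not first-order rewritable.

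### 4.2 Resolution Steps

It is convenient to fuse a rewriting step with the factorizations that prepare it. Let $p$ be a finite set of atoms, in which nulls, if any, are treated as variables. A set $S\subseteq p$ is *closed* for $\sigma$ in either of two cases:

- $\sigma$ is full; or
- every atom of $S$ has a variable at $\pi_\exists(\sigma)$, and these variables occur in $p$ only at that position of atoms of $S$.

A closed set is a disjoint union of minimal nonempty closed sets, called its *pieces*. For full $\sigma$, a piece is a single atom. Otherwise it consists of all the atoms that contain one of the variables above.

**Definition 4.2.** Let $S\ne\varnothing$ be closed for $\sigma$ in $p$, and let $\gamma$ be an MGU of $S\cup\{\mathit{head}(\sigma)\}$. Then

$$
p\ \Rightarrow\ \gamma\big((p\setminus S)\cup \mathit{body}(\sigma)\big)
$$

is a *resolution step*. It is *elementary* if $S$ is a piece. A query is *derivable* from $p$ if it is reached from $p$ by zero or more resolution steps.

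Among all queries derivable from generic atoms, let $\mathit{width}(\Sigma)$ be the supremum of the number of atoms, and let $\mathit{joins}(\Sigma)$ be the supremum of the number of shared variables.

We say that a step *eliminates* the variables of $S$ at $\pi_\exists(\sigma)$. The MGU identifies them with each other and with the existential variable, and with nothing else. They do not appear in the result.

For example, consider the TGDs

$$
a(X)\to\exists Z\,b(X,Z),\qquad b(X,Z)\to c(X,Z),\qquad b(X,Z),c(X,Z)\to a(Z).
$$

This set is neither linear nor sticky, and its chase can be infinite. Apart from the generic atoms, only $\{b(X,Z),c(X,Z)\}$ is derivable from a generic atom. Its width is therefore 2.

**Lemma 4.3 (Lifting).** *Let $p$ be a Boolean CQ and let $\sigma\in\Sigma$.*

1. *If $h$ is a homomorphism from $p$ to a set of atoms $I$, and $S$ is closed for $\sigma$ in $I$, then $h^{-1}(S)=\{\alpha\in p\mid h(\alpha)\in S\}$ is closed for $\sigma$ in $p$.*
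2. *Let $T\neq\varnothing$ be closed for $\sigma$ in $p$, and let $g$ be a substitution with $g(T)=\{g(\mathit{head}(\sigma))\}$. Then there is a step $p\Rightarrow p'$ that resolves $T$ with an MGU $\delta$, and there is a substitution $g'$ with $g=g'\circ\delta$. In particular, $g'(p')=g((p\setminus T)\cup \mathit{body}(\sigma))$.*

*Proof.* For (1), assume that $\sigma$ is not full, and let $h(\alpha)\in S$. The term of $\alpha$ at $\pi_\exists(\sigma)$ is mapped to a variable $V$, so it is a variable. Each of its occurrences is mapped to an occurrence of $V$. Hence each of them is at $\pi_\exists(\sigma)$ in an atom of $h^{-1}(S)$.

Part (2) holds because $g$ unifies $T\cup\{\mathit{head}(\sigma)\}$. □

We mostly use the lemma as follows. Let $q\Rightarrow q'$ be a step that uses $S,\sigma,\gamma$, and let $h$ be a homomorphism from $p$ to $q$. Extend $h$ by the identity on the variables of $\sigma$. If $h^{-1}(S)$ is empty, put $p'=p$ and $h'=\gamma\circ h$. Otherwise, apply part (2) with $T=h^{-1}(S)$ and $g=\gamma\circ h$, and put $h'=g'$. We call $(p',h')$ the *lift* of the step. In both cases $h'$ maps $p'$ into $q'$, and

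$$
h'(p')=\begin{cases}\gamma(h(p)) & \text{if } h(p)\cap S=\varnothing,\\ \gamma\big((h(p)\setminus S)\cup \mathit{body}(\sigma)\big) & \text{otherwise.}\end{cases}\tag{1}
$$

**Lemma 4.4.** *Every query derivable from a Boolean CQ is generated from it by XRewrite, up to renaming.*

*Proof.* We simulate a step on $p$ that uses $S$ and $\sigma$, by induction on $|S|$. If all pieces of $S$ are single atoms, the step is a rewriting step.

Otherwise, some piece can be factorized, with an MGU $\gamma_1$. This MGU identifies no variable at $\pi_\exists(\sigma)$ in $S$ with another term. Hence $\gamma_1(S)$ is closed in $\gamma_1(p)$, and its complement is $\gamma_1(p\setminus S)$. An MGU of $\gamma_1(S)\cup\{\mathit{head}(\sigma)\}$, composed with $\gamma_1$, is an MGU of $S\cup\{\mathit{head}(\sigma)\}$. Resolving the smaller set $\gamma_1(S)$ thus gives the same result. □

### 4.3 Termination on All Queries

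A *merge* applies to a query the MGU of some of its atoms. Along a sequence of steps, a variable is *old* if it is the image of a variable of the initial query under the MGUs used so far. Otherwise it is *new*.

**Lemma 4.5.** *Let $q'$ be obtained by resolution steps and merges from a Boolean CQ $q$ with $n$ atoms. Then $|q'|\le n\cdot \mathit{width}(\Sigma)$, and at most $n\cdot \mathit{joins}(\Sigma)$ new variables are shared in $q'$.*

*Proof.* We maintain queries $p_1,\dots,p_n$, each derivable from a generic atom, and homomorphisms $h_i$ from $p_i$ to $q'$.

An *occurrence* is an atom together with one of its positions. For a variable $X$ of $p_i$, the images under $h_i$ of the occurrences of $X$ form a set of occurrences in $q'$, which we call a *link*. All members of a link hold the same term. A set of occurrences is *connected* if any two distinct members are joined by a chain of overlapping links. We prove the following by induction on the number of steps:

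(a) $q'=h_1(p_1)\cup\dots\cup h_n(p_n)$.

(b) The occurrences of each new variable of $q'$ are connected.

The first bound follows from (a). By (b), a shared new variable has two occurrences in one link, so it is the image of a shared variable of some $p_i$. This gives the second bound.

*Base step.* Let $p_i$ be a generic atom that $h_i$ maps to the $i$-th atom of $q$. There are no new variables.

*Inductive step for resolution.* Let $q'\Rightarrow q''$ use $S,\sigma,\gamma$. Replace each $(p_i,h_i)$ by its lift, and let $\delta_i$ be the MGU used in that lift, or the identity if no step is made. By (a), some $h_i(p_i)$ meets $S$. Equation (1) then gives (a) for $q''$.

For (b), let $V$ be a new variable of $q''$, and let $K$ be the set of variables of $q'$ and $\sigma$ that $\gamma$ maps to $V$. It consists of new variables of $q'$ and body variables of $\sigma$. We assign to each member of $K$ a connected set of occurrences of $V$.

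- Let $Y\in K$ be a variable of $\sigma$. Let $O_Y$ consist of the $\gamma$-images of its occurrences in $\mathit{body}(\sigma)$, and fix $o_Y\in O_Y$. For every $i$ such that $h_i(p_i)$ meets $S$, the set $O_Y$ lies in the link of $\delta_i(Y)$.

- Let $X\in K$ be a variable of $q'$. Send each occurrence of $X$ outside $S$ to its $\gamma$-image. For an occurrence inside $S$, the head of $\sigma$ has some $Y\in K$ at the same position; send the occurrence to $o_Y$. Let $O_X$ be the set of results.

  If $h_i(W)=X$, this map sends the link of $W$ into the link of $\delta_i(W)$. This is immediate for occurrences outside $S$. For those inside $S$, it holds because $\delta_i(W)=\delta_i(Y)$. By (b) for $q'$, the set $O_X$ is connected.

These sets cover the occurrences of $V$. Since $\gamma$ is most general, any two members of $K$ are joined by a chain of pairs $X,Y$ that stand at the same position in an atom of $S$ and in $\mathit{head}(\sigma)$. For such a pair, $o_Y\in O_X\cap O_Y$. This proves (b).

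*Inductive step for a merge.* Let $\gamma$ be the MGU. Keep each $p_i$ and replace $h_i$ by $\gamma\circ h_i$. Then (a) persists, and links are mapped onto links. Two variables at the same position of two merged atoms have occurrences with a common image. Hence (b) follows by the same chain argument. □

**Theorem 4.6.** *For every set $\Sigma$ of TGDs in normal form over $\mathcal R$, the following are equivalent:*

1. *XRewrite terminates on every CQ over $\mathcal R$.*
2. *XRewrite terminates on $q_{\mathcal R}$.*
3. *$\mathit{width}(\Sigma)$ is finite.*

*Likewise, XRewrite is join-bounded on every CQ if and only if it is join-bounded on $q_{\mathcal R}$, if and only if $\mathit{joins}(\Sigma)$ is finite.*

*Moreover, a query generated from $q$ has at most $|q|\cdot \mathit{width}(\Sigma)$ atoms and at most $|\mathit{var}(q)|+|q|\cdot \mathit{joins}(\Sigma)$ shared variables.*

*Proof.* On the body of a query, a rewriting step is a resolution step and a factorization is a merge. Distinguished variables are old. Lemma 4.5 therefore gives both bounds, and so (3) implies (1). Clearly (1) implies (2).

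A derivation of $p$ from a generic atom can be repeated inside $q_{\mathcal R}$, because the other generic atoms have no variable in common with it. The result contains $p$, and by Lemma 4.4 it is generated from $q_{\mathcal R}$. Thus (2) implies (3). The same arguments apply to shared variables. □

### 4.4 Removing Twin Atoms

Two atoms of a query are *twins* if they become equal when every non-shared variable is replaced by the symbol $\star$. Deleting one of two twins is, up to renaming, a merge, and it yields an equivalent query.

**Corollary 4.7.** *If XRewrite is join-bounded on $q_{\mathcal R}$, then $\Sigma$ is first-order rewritable. In that case, the variant of XRewrite that deletes twins exhaustively after every step terminates on every CQ.*

*Proof.* Fix an input query. By Theorem 4.6 and Lemma 4.5, both algorithms generate queries with a bounded number of shared variables. Up to renaming, there are finitely many twin-free such queries over the given predicates and constants. Hence the variant terminates, and the output of XRewrite is finite up to equivalence. □

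Sticky sets satisfy $\mathit{joins}(\Sigma)\le k$, by the invariant of [11] that we prove again as $(\ast)$ in Section 7. The corollary therefore restores termination for them.

## 5. The Size of Chase Witnesses

Theorem 4.6 bounds the size of the generated queries. It does not directly give short derivations, since there are exponentially many queries of linear size. In this section we show that derivations of linear length suffice.

We read chase sequences backwards. For finite instances $I$ and $I'$, write $I\triangleright I'$ if there are $\sigma\in\Sigma$ and a substitution $\mu$ such that:

- $e=\mu(\mathit{head}(\sigma))$ belongs to $I$, and $I'=(I\setminus\{e\})\cup\mu(\mathit{body}(\sigma))$; and
- if $\sigma$ is not full, the term of $e$ at $\pi_\exists(\sigma)$ is a null that does not occur in $I'$.

**Lemma 5.1.**

1. *If $I_0\triangleright\dots\triangleright I_m\subseteq D$, then $I_0$ maps homomorphically into the result of $m$ chase steps on $D$.*
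2. *If $I_0\triangleright\dots\triangleright I_m$ and $|I_0|=1$, then $|I_m|\le \mathit{width}(\Sigma)$.*

*Proof.* For (1), let $I\triangleright I'$, and let $f$ map $I'$ into $J$. Apply $\sigma$ to $J$ along $f\circ\mu$. If $\sigma$ is not full, extend $f$ by sending the null of $e$ at $\pi_\exists(\sigma)$ to the fresh null. Then $f$ maps $I$ into the result. The claim follows by induction.

For (2), we show that each $I_i$ is the image of a query derivable from a generic atom. This is clear for $I_0$. In a step $I\triangleright I'$, the set $\{e\}$ is closed in $I$. If $h(p)=I$, apply Lemma 4.3 with $T=h^{-1}(\{e\})$ and $g=h\cup\mu$. We obtain $p\Rightarrow p'$ with $g'(p')=I'$. □

**Theorem 5.2.** *Suppose that XRewrite terminates on $q_{\mathcal R}$. Let $w=\mathit{width}(\Sigma)$ and $c=(|\mathcal R|(2wk+d)^k+1)^w$. For every CQ $q$ and database $D$, each $\mathbf t\in \mathit{ans}(q,D,\Sigma)$ has a witness of length at most $c\,(w+1)\,|q|$.*

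*Proof.* Take a shortest witness, of length $m$. Let $a_1,\dots,a_n$, with $n\le|q|$, be the image of $\mathit{body}(q)$ under a homomorphism that yields $\mathbf t$.

By minimality, each step adds a new atom. The *parents* of this atom are the images of the body atoms used. Database atoms have no parents. Let $A_i$ consist of $a_i$ and its ancestors. Again by minimality, the added atoms are partitioned by the sets

$$
U_i=A_i\setminus(D\cup A_1\cup\dots\cup A_{i-1}).
$$

*Undoing the witness.* We undo the atoms of $U_n$, then those of $U_{n-1}$, and so on, each set in reverse chronological order. The undoing of $U_i$ is *phase $i$*. A child of an atom of $U_i$ lies in some $U_j$ with $j\ge i$. So every atom is undone after all its descendants. When a set $U$ has been undone, put

$$
I(U)=\big(\{a_1,\dots,a_n\}\cup \mathit{parents}(U)\big)\setminus U .
$$

The next atom $e$ belongs to $I(U)$. If its chase step invented a null, every other atom with that null is a descendant of $e$, and so lies in $U$. Hence $I(U)\triangleright I(U\cup\{e\})$. We obtain a sequence

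$$
\{a_1,\dots,a_n\}=I_0\triangleright\dots\triangleright I_m\subseteq D .
$$

*The active part of a phase.* When $V\subseteq U_i$ has been undone in phase $i$, put

$$
C=(\{a_i\}\cup \mathit{parents}(V))\setminus V .
$$

If $U_i$ is nonempty, then $a_i$ is its latest atom, and each of its other atoms has a child in $U_i$. The successive sets $C$ therefore form a $\triangleright$-sequence that starts at $\{a_i\}$. By Lemma 5.1(2), $|C|\le w$.

Let $E_i$ be the last set $C$ of phase $i$. During phase $i$ we have $I(U)=C\cup F$, where

$$
F=\big(\{a_1,\dots,a_{i-1}\}\cup E_{i+1}\cup\dots\cup E_n\big)\setminus U .
$$

Call a step *special* if it undoes an atom of $\{a_1,\dots,a_n\}\cup E_1\cup\dots\cup E_n$. There are at most $(w+1)n$ special steps, and every nonempty phase begins with one. It remains to show that every run of consecutive non-special steps has length less than $c$.

*Shortening a run.* Such a run lies within one phase, and $F$ does not change during it. Let $C_0\triangleright\dots\triangleright C_\ell$ be its active parts.

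A term can disappear from an active part only if it is a constant of $\Sigma$, or the null invented by the step being undone. That null does not occur in $F$. So a constant outside $\Sigma$, or a null of $F$, that occurs in some $C_s$ also occurs in $C_\ell$. It follows that each $C_s$ has at most $w$ atoms, whose terms are either nulls outside $F$ or members of one fixed set of at most $wk+d$ terms. Up to renaming of the nulls outside $F$, there are at most $c$ such sets.

Suppose that $\ell\ge c$. Then there are $s<t$ and a permutation $\rho$ of the nulls with $\rho(I_s)=I_t$. Hence

$$
\rho(I_0)\triangleright\dots\triangleright\rho(I_s)=I_t\triangleright\dots\triangleright I_m\subseteq D .
$$

Since $\mathbf t\in q(\rho(I_0))$, Lemma 5.1(1) gives a witness of length less than $m$. This is a contradiction. □

Gottlob and Schwentick [12, Theorem 1] prove that, if witnesses have polynomial length, each Boolean CQ can be compiled in polynomial time into an equivalent nonrecursive Datalog program. Their databases are assumed to provide two distinguished constants and an inequality relation. We apply their theorem to constant-free TGDs.

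**Corollary 5.3.** *Fix a set $\Sigma$ for which XRewrite terminates on $q_{\mathcal R}$. Deciding whether $\mathbf t\in \mathit{ans}(q,D,\Sigma)$, given $\mathbf t$, $q$ and $D$, is in NP. If $\Sigma$ is constant-free, then Boolean CQs have polynomial-size nonrecursive Datalog rewritings over databases as in [12].*

## 6. Undecidability for Arbitrary TGDs

We first show that the width is determined by elementary steps.

**Lemma 6.1.** *Every query derivable from a Boolean CQ $q$ is a homomorphic image of a query derivable from $q$ by elementary steps.*

*Proof.* We use induction on the derivation. Let $h(p)=q_1$, let $q_1\Rightarrow q_2$ use $S,\sigma,\gamma$, and put $e=\gamma(\mathit{head}(\sigma))$. By Lemma 4.3, we can resolve one piece of $h^{-1}(S)$. This gives a query $p'$ and a homomorphism $g$ with

$$
q_2\subseteq g(p')\subseteq q_2\cup\{e\}.
$$

Suppose that $g(p')\neq q_2$. Then $e\notin q_2$, and $\{e\}$ is closed in $q_2\cup\{e\}$. Resolve a piece of $g^{-1}(\{e\})$ with a fresh copy of $\sigma$, on which $g$ is defined like $\gamma$. The two inclusions persist, and fewer atoms are mapped to $e$. After finitely many repetitions, the image is $q_2$. □

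A deterministic Turing machine is *mortal* if it halts from every state and every content of its two-way infinite tape. The halting problem many-one reduces to mortality [14]; see also [17]. By compactness, a mortal machine halts within a number of steps that does not depend on the initial configuration.

**Theorem 6.2.** *Whether XRewrite terminates on every CQ is complete for the recursively enumerable sets. Whether it is join-bounded on every CQ is undecidable. Both lower bounds hold for constant-free TGDs of arity at most three.*

*Proof.* By Theorem 4.6, running XRewrite on $q_{\mathcal R}$ semi-decides termination on every CQ. For the lower bounds, we construct from a machine $M$ a set $\Sigma$ with two properties. If $M$ is mortal, then $\mathit{width}(\Sigma)$ is finite. Otherwise, $\mathit{joins}(\Sigma)$ is infinite. This suffices, since $\mathit{joins}(\Sigma)\le k\cdot\mathit{width}(\Sigma)$.

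*The TGDs.* For each state $s$ and tape symbol $a$, we use the binary predicates $L_a$, $R_a$, $\overrightarrow{s}$, $\overleftarrow{s}$ and $H_{s,a}$. We call them *letters*. A *contraction* is a triple of one of the forms

$$
(\overrightarrow{s},R_a,H_{s,a}),\qquad (L_a,\overleftarrow{s},H_{s,a}).
$$

For each contraction $\kappa=(A,B,C)$, we take a ternary predicate $P_\kappa$ and the TGDs

$$
P_\kappa(X,Z,Y)\to A(X,Z),\qquad P_\kappa(X,Z,Y)\to B(Z,Y),\tag{2}
$$

$$
C(X,Y)\to\exists Z\,P_\kappa(X,Z,Y).\tag{3}
$$

If $M$, reading $a$ in state $s$, writes $b$ and enters state $s'$, we add

$$
\begin{aligned}
L_b(X,W),\ \overrightarrow{s'}(W,Y),\ \mathit{tick}(U,U)&\to H_{s,a}(X,Y) &&\text{for a right move},\\
\overleftarrow{s'}(X,W),\ R_b(W,Y),\ \mathit{tick}(U,U)&\to H_{s,a}(X,Y) &&\text{for a left move}.
\end{aligned}\tag{4}
$$

*Queries as words.* A query *spells* a nonempty word $u_1\cdots u_m$ of letters if it consists of $m$ *edges* and some atoms of the form $\mathit{tick}(U,U)$. The $i$-th edge is one of the following:

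- $u_i(X_{i-1},X_i)$;
- $P_\kappa(X_{i-1},X_i,V)$, where $u_i$ is the first letter of $\kappa$;
- $P_\kappa(V,X_{i-1},X_i)$, where $u_i$ is the second letter of $\kappa$.

Here $X_0,\dots,X_m$ are distinct, each $V$ occurs once, and each $U$ occurs in a single atom. No step applies to the generic $\mathit{tick}$-atom. Every other generic atom spells a word of length one.

Consider an elementary step on a query that spells a word. A step with (2) changes the form of one edge and keeps the word. A step with (3) eliminates some $X_i$, so every edge that contains $X_i$ must be a $P_\kappa$-atom with $X_i$ in the middle. Steps with (3) and (4) thus act on the word by the following *moves*, where $(A,B,C)$ is a contraction:

(i) A factor $AB$ is replaced by $C$. This is the case $0<i<m$.

(ii) A last letter $A$, or a first letter $B$, is replaced by $C$. These are the cases $i=m$ and $i=0$.

(iii) A letter $H_{s,a}$ is replaced by $L_b\overrightarrow{s'}$ or by $\overleftarrow{s'}R_b$, as in (4), and a tick is added.

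Conversely, if all edges are binary, then every move can be carried out by steps whose result again has only binary edges.

*Words as configurations.* The only moves on the words $L_a$ and $R_a$ turn them into some $H_{s,a}$. Apart from these two kinds of initial words, every word reached consists of some $L$-letters, one letter carrying a state, and some $R$-letters, in this order.

Such a word describes the visited part of a tape. The letter $H_{s,a}$ is the scanned cell. The letters $\overrightarrow{s}$ and $\overleftarrow{s}$ say that the head is about to scan the cell to their right and left, respectively. Move (i) reads a cell that has been visited before. Move (ii) applies only to a last letter $\overrightarrow{s}$ or a first letter $\overleftarrow{s}$, and it chooses the content of a cell visited for the first time. Move (iii) performs a transition.

Hence a derivation with $t$ moves of type (iii) describes $t$ consecutive transitions of $M$. Conversely, every run of $M$ is described by a derivation from some generic atom $H_{s,a}(X,Y)$.

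Suppose that $M$ always halts within $N$ transitions. Only steps with (4) increase the number of atoms, and each adds two. By Lemma 6.1, $\mathit{width}(\Sigma)\le 2N+1$. If instead $M$ has an infinite run, the number of ticks is unbounded, and each tick has its own shared variable. □

## 7. Deciding Termination for Sticky and Full TGDs

### 7.1 The Pair Graph

In Example 1.1, one atom keeps the recursion going while a second atom acquires a fresh variable and is left behind. We show that unbounded growth can always be observed by following two atoms at a time.

**Definition 7.1.** The nodes of the *pair graph* of $\Sigma$ are the Boolean CQs with one or two atoms over $\mathcal R$ and the constants of $\Sigma$, up to renaming. There is an edge from $p$ to $p'$ if $p'\subseteq\hat p$, where $\hat p=p$ or $p\Rightarrow\hat p$. The edge is *leaking* if, for some such $\hat p$, a variable of $\hat p$ does not occur in $p'$.

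**Lemma 7.2.** *For every $\Sigma$, if $\mathit{width}(\Sigma)$ is infinite, then some cycle of the pair graph contains a leaking edge.*

*Proof.* It suffices to find paths with arbitrarily many leaking edges. Take a derivation $q_0\Rightarrow\dots\Rightarrow q_m$ from a generic atom, with $|q_m|$ large. Let step $i$ lead from $q_i$ to $q_{i+1}$, using $S_i$ and $\gamma_i$. Let $b\ge2$ bound the number of atoms in a body of $\Sigma$.

*A tree of atoms.* We form a tree whose nodes on level $i$ are the atoms of $q_i$. The parent of $\beta\in q_{i+1}$ is some $\alpha\in q_i\setminus S_i$ with $\gamma_i(\alpha)=\beta$, if there is one. Otherwise it is some atom of $S_i$. Each node has at most $b$ children. Remove the nodes that do not lie on a path to level $m$.

Define the *spine* by descending from the root, always to a child with the most leaves below it. The spine passes at least $\log_b|q_m|$ nodes that have two or more children. At each of them, choose a *branch* that leaves the spine there and continues to level $m$. Different branches are disjoint.

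*Selecting branches.* A branch *escapes* at the first level where its atom has a variable that does not occur in the spine atom of that level. At most $N=|\mathcal R|(k+d)^k$ atoms can be formed from the variables of one atom and the constants of $\Sigma$. So, on each level, at most $N$ of the branches present have not yet escaped. In particular, all but at most $N$ branches escape.

If a branch leaves the spine node of level $t$ and escapes at level $u$, assign to it the interval of steps $[t,u-1]$. Each step lies in at most $N+1$ intervals. Colouring the intervals greedily, in the order of their left endpoints, splits them into at most $N+1$ families of pairwise disjoint intervals. Select a largest family. It has at least

$$
\frac{\log_b|q_m|-N}{N+1}
$$

members. We *track* the spine on all levels, and each selected branch up to the level where it escapes.

*Lifting.* On level $i$ we maintain a node $p$ of the pair graph, together with a homomorphism that maps its atoms bijectively onto the tracked atoms. Initially $p=q_0$.

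Lift step $i$ to obtain $\hat p$. By equation (1), the image of $\hat p$ contains all children of the tracked atoms. Keep one preimage of each atom tracked on level $i+1$. This is an edge of the pair graph.

When a selected branch escapes, the preimage of its atom has a variable that does not occur in the preimage of the spine atom. Discarding the former atom is then an additional edge, and it is leaking. We obtain one leaking edge for each selected branch. □

For arbitrary TGDs, a discarded atom may block a later step by keeping a variable shared. For full and sticky sets this obstacle disappears.

**Lemma 7.3.** *Let $\Sigma$ be full or sticky. If some cycle of the pair graph contains a leaking edge, then $\mathit{width}(\Sigma)$ is infinite.*

*Proof.* Unroll the cycle into an infinite sequence $p_0,p_1,\dots$ with $p_{i+1}\subseteq\hat p_i$, using fresh variables for the TGDs. Infinitely many of its edges leak.

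We try to perform the same resolution steps without discarding anything. The current query is then $p_i\cup G_i$, where $G_i$ holds the discarded atoms. If the $i$-th edge uses $S$ and $\gamma$, then

$$
G_{i+1}=(\hat p_i\setminus p_{i+1})\cup\gamma(G_i\setminus S).
$$

For an edge with $\hat p_i=p_i$, we take $S$ to be empty and $\gamma$ to be the identity. A resolution step remains legal provided that no variable it eliminates occurs in $G_i$.

Suppose that this is always so. A leaked variable occurs in no later $p_i$. It is therefore untouched by later MGUs, and its atoms are never resolved. Hence the number of variables grows without bound, and Lemma 4.5 shows that the width is infinite. Full TGDs eliminate no variables, so this settles their case.

Now let $\Sigma$ be sticky, and define old and new variables relative to $p_0$. We claim that every $p_i$ and $\hat p_i$ satisfies the following:

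$(\ast)$ Each new variable occurs once. Each atom that contains new variables is an instance of a body atom of $\Sigma$ that has marked variables at all their positions.

This holds for $p_0$, and it is preserved when atoms are discarded. Consider a step that uses $S,\sigma,\gamma$. New variables outside $S$ are untouched. Let $Y$ be a body variable of $\sigma$ such that $\gamma(Y)$ is a new variable.

- If $Y$ does not occur in the head, then it is marked, and $\gamma$ identifies it with nothing.
- Otherwise, every atom of $S$ has new variables at the head positions of $Y$. By $(\ast)$ and the definition of marking, $Y$ is marked. Since these new variables occur once, $\gamma$ identifies $Y$ with them and with nothing else.

By stickiness, $Y$ occurs once in $\mathit{body}(\sigma)$. So $\gamma(Y)$ occurs once in the result, at the position of a marked variable. This proves $(\ast)$.

The number of old variables in $p_i$ never increases, and it drops whenever one of them is eliminated. Hence no old variable is eliminated from some index $i_0$ onwards. Start the simulation at $p_{i_0}$, with $G_{i_0}=\varnothing$. By $(\ast)$ and induction on $i$, every variable common to $p_i$ and $G_i$ is old. All steps are therefore legal. □

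### 7.2 The Complexity of Termination

**Theorem 7.4.** *Let $\Sigma$ be a full or sticky set of TGDs in normal form, possibly with constants. XRewrite terminates on every CQ if and only if no cycle of the pair graph contains a leaking edge. Deciding this is PSPACE-complete, and it is PSPACE-hard already for sets that are both full and sticky. For bounded arity it is in PTIME.*

*Proof.* The characterization follows from Theorem 4.6 and Lemmas 7.2 and 7.3.

A node has polynomial size, and its outgoing edges can be computed in polynomial time. A cycle through a leaking edge can thus be guessed in polynomial space, and Savitch's theorem gives membership in PSPACE. For bounded arity, the whole graph has polynomial size.

For hardness, take a deterministic machine that uses $n$ tape cells on a given input, where $n$ is polynomial in the input length. We may assume that it has a single accepting configuration, and that this configuration has no successor. The atom $C_{s,i}(a_1,\dots,a_n)$ represents state $s$, head position $i$ and tape content $a_1\cdots a_n$.

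For each transition from $(s,i)$ to $(s',i')$ that overwrites $a$ with $b$, we take the TGD

$$
C_{s',i'}(X_1,\dots,X_{i-1},b,X_{i+1},\dots,X_n)\to C_{s,i}(X_1,\dots,X_{i-1},a,X_{i+1},\dots,X_n).
$$

Let $\mathit{init}$ and $\mathit{acc}$ be the ground atoms of the initial and accepting configurations. We add the *restart* TGD

$$
\mathit{init},\ \mathit{tick}(U)\to \mathit{acc}.
$$

The set is full. It is sticky because no body repeats a variable.

A query derivable from a generic $C$-atom consists of one $C$-atom and one tick for each restart. After a restart, the $C$-atom follows the computation from $\mathit{init}$. If the machine accepts, then arbitrarily many restarts are possible, and the width is infinite. Otherwise, a derivation contains at most one restart, and the width is at most 2. Since PSPACE is closed under complement, the claim follows. □

Lemma 7.2 does not restrict $\Sigma$. For arbitrary TGDs in normal form, the absence of a cycle with a leaking edge is therefore a sufficient condition for first-order rewritability and for linear witnesses. It can be checked in polynomial space.

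## 8. Conclusions

Termination of XRewrite on all queries is determined by a single query. For a fixed ontology, it guarantees rewritings whose CQs have linear size, and chase witnesses of linear length. It is undecidable in general, and PSPACE-complete for sticky sets and for full TGDs.

Two questions remain open. The first is whether termination is decidable for guarded TGDs.

The second concerns variants of XRewrite that delete twins or minimize each query, to which Theorem 4.6 does not transfer. Under the TGD $r(X,W),r(Y,W)\to r(X,Y)$, both variants stop at once on the critical query. From $p(A,B)\leftarrow r(A,B)$, however, they generate arbitrarily long oriented paths between $A$ and $B$. We do not know whether a larger, computable finite set of test queries suffices for them.
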